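# Action-Triggered Observations without a Feature Estimate: √K Regret and Its Horizon Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear MDP with action-triggered observations, an action $a$ reveals the next state with probability $\beta(a)$. Ryabchenko and Mou proved $\widetilde O(\sqrt K)$ regret over $K$ geometric episodes, provided the agent is given an $O(1/K)$-accurate estimate of a feature map that depends on the unknown dynamics. We remove this hypothesis. One fully online algorithm has regret $\widetilde O(\sqrt K)$ in every such MDP, with no off-policy data, no coverage condition, and no restriction on the unknown $\beta$.

We also determine the price. Let $d$ be the feature dimension, $\gamma$ the discount factor, $H=(1-\gamma)^{-1}$, and $B\ge2$ the number of actions that never reveal the state. Our upper and lower bounds on the coefficient of $\sqrt K$ both grow as $H^{(B-1)d^2/2+O(Bd)}$. If only polynomial dependence on $d$ is allowed, the optimal exponent of $K$ is $1/2$ when $\gamma B\le1$ and $\log B/\log(B/\gamma)$ otherwise.

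## 1 Introduction

In many control problems, the action taken also decides whether the resulting state is seen. Ryabchenko and Mou [RM25] model this by Action-Triggered Sporadically Traceable Markov Decision Processes (ATST-MDPs). Under the linear MDP assumption, they show that the value of an action-sequence is linear in a feature map $\psi$. Given an $\epsilon$-accurate estimate of $\psi$, their main result (Theorem 4.1 there) bounds the regret by
$$\widetilde O\big(\sqrt{d^3H^3K}+d^2H^2+\epsilon\sqrt{d^2H^5K^3}\big).$$

The map $\psi$ is built from the unknown dynamics. To make the last term harmless, they estimate it from $\widetilde O(K^2d^3H^4)$ off-policy transitions, far more than the agent experiences online. These transitions must cover every feature direction. They must also include the next state after *blind* actions, those with $\beta(a)=0$, which the agent itself never sees. Finding a fully online algorithm is left open in [RM25, Section 5].

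We solve this problem for all linear ATST-MDPs. The difficulty is governed by the number $B$ of blind actions. There are $B^m$ blind action-sequences of length $m$, and the relevant lengths reach $H\log K$, so learning them separately can cost a power of $K$. However, products of $d\times d$ matrices satisfy many linear identities that hold for all matrices. These identities reduce $B^m$ to a polynomial in $m$, and we show that its degree is essentially the true horizon exponent of the squared regret.

**Related work.** The closest work is [RM25], whose later revision keeps the feature-estimate hypothesis. Chen et al. [Che+23] obtain $\sqrt K$ regret for tabular MDPs whose observations arrive at an action-independent rate bounded away from zero. Guarantees for POMDPs such as [Liu+22] need a revealing condition, which blind actions violate. With only aggregate rewards and a fixed horizon, Zhuo et al. [ZGN26] obtain $\sqrt K$ regret with a coefficient exponential in the horizon. At horizon $H\log K$, such a coefficient is a power of $K$. Appendix A gives further comparisons and credits the techniques we use.

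**Our contributions and paper organization:**

- Section 2 recalls the model. Section 3 introduces the word dimension, which counts linearly independent matrix products.
- Sections 4.1 and 4.2 give an algorithm that is told nothing about $\psi$ or $\beta$, and a regret bound in terms of the word dimension.
- Section 4.3 gives two lower bounds. One matches the exponent of $H$ up to a factor $1+O(1/d)$. The other matches the exponent of $K$ among bounds polynomial in $d$.

## 2 Problem Setting

### 2.1 Preliminaries and Notation

The state space $\mathcal S$ is measurable, the action set $\mathcal A$ has $A$ elements, and rewards $r(s,a)$ lie in $[0,1]$. We fix $\gamma\in(0,1)$ and write $H=(1-\gamma)^{-1}$. Norms are Euclidean or spectral, $\oplus$ is concatenation, and $w'\preceq w$ means that $w'$ is a prefix of $w$. The letter $C$ denotes absolute constants.

**Assumption 2.1** (Linear MDP, [Jin+20]). We have $\mathbb P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot)$ and $r(s,a)=\phi(s,a)^\top\theta$, where $\phi(s,a)\in\mathbb R^d$, $\|\phi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$ and $\||\mu|(\mathcal S)\|\le\sqrt d$.

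### 2.2 Protocol and Value-Functions

We use the protocol of [RM25]. An *augmented policy* chooses an action from the last observed state and the actions played since. In episode $k$ the agent announces a policy $\pi^k$, and an adversary then reveals an initial state $s_1^k$. After each action $a$:

1. With probability $1-\gamma$, the episode ends and its total reward is revealed.
2. Otherwise, with probability $\beta(a)$, a *data-burst* reveals the new state and the total reward so far.

Nothing else is observed. The agent knows $\phi$, $\gamma$ and $K$, but not $\mu$, $\theta$ or $\beta$. Its regret is
$$\mathcal R_K=\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big),$$
where $V^\pi$ is the expected total reward and $V^*$ is the value of the best augmented policy.

Suppose the sequence $\boldsymbol a\in\mathcal A^{\mathbb N}$ is played from $s$ until a data-burst or termination. For $V:\mathcal S\to[0,H]$, let $\mathbb TV(s,\boldsymbol a)\in[0,H]$ be the expectation of the reward collected plus $V$ at the revealed state, with value zero at termination. The Bellman equations of [RM25, Section 2.3] give
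$$V^\pi(s)=\mathbb TV^\pi(s,\boldsymbol a^\pi(s)),\qquad V^*(s)=\sup_{\boldsymbol a}\mathbb TV^*(s,\boldsymbol a),$$
where $\boldsymbol a^\pi(s)$ is the sequence that $\pi$ plays from $s$.

## 3 Linear ATST-MDPs and the Word Dimension

Let $M_a=\int\mu(ds)\phi(s,a)^\top$. For a word $w=a_1\cdots a_m$, let $M_w=M_{a_1}\cdots M_{a_m}$, with $M_\emptyset=I$. A *node* of depth $n\ge1$ is a tuple $x=(s;a_1,\dots,a_n)$. Its prefixes are $x_i=(s;a_1,\dots,a_i)$, and its feature is $\phi(x)^\top=\phi(s,a_1)^\top M_{a_2\cdots a_n}$. Put $v(V)=\int V\,d\mu$.

**Fact 3.1** ([RM25, Lemma 3.1 with its proof, and Lemma C.3]). Play $a_1,\dots,a_n$ from $s$, and let $s'$ be the resulting state. The last action has expected reward $\phi(x)^\top\theta$. For $V:\mathcal S\to[0,H]$ and $a\in\mathcal A$,
$$\mathbb EV(s')=\phi(x)^\top v(V),\qquad \mathbb E\phi(s',a)=\phi(x\oplus a).$$
Moreover, $\|\phi(x)\|\le1$, $\|v(V)\|\le H\sqrt d$, and $\|M_w\|\le\sqrt d$ for every word $w$.

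**Definition 3.2.** Let $\mathcal B\subseteq\mathcal A$. Each word $w\in\mathcal B^m$ defines a map $(X_a)_{a\in\mathcal B}\mapsto X_w$ on tuples of real $d\times d$ matrices. The *word dimension* $N_m(\mathcal B)$ is the dimension of the real span of these maps. In particular, $N_0=1$.

**Lemma 3.3.** Let $B=|\mathcal B|$. Then $N_m\le B^m$. If $B\ge1$ and $D_+=(B-1)d^2+d$, then also
$$N_m\le d^2\binom{m+D_+-1}{m},\qquad \sum_{m\ge0}\gamma^mN_m\le d^2H^{D_+}.$$

The proof, a classical argument about generic matrices, is in Appendix B.

## 4 Episodic Learning with Geometric Horizons

### 4.1 Algorithm

Fix $p\in(0,1)$, and set $L=\lceil H\log(3KH^2)\rceil$ and $\iota=\log(3AdKH/p)$. Then $H\le L\le3H\iota$ and $\gamma^L\le1/(3KH^2)$.

**Hypotheses.** A hypothesis is a tuple $\xi=((M_a^\xi)_a,\theta^\xi,v^\xi,\beta^\xi)$. Define $\phi_\xi(x)$ as $\phi(x)$ with $M^\xi$ in place of $M$. The class $\Xi$ consists of the hypotheses satisfying:

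- $\beta^\xi\in[0,1]^{\mathcal A}$, $\|\theta^\xi\|\le\sqrt d$ and $\|v^\xi\|\le H\sqrt d$;
- $\|M^\xi_w\|\le\sqrt d$ whenever $|w|\le L$;
- $\|\phi_\xi(x)\|\le1$, $|\phi_\xi(x)^\top\theta^\xi|\le1$ and $|\phi_\xi(x)^\top v^\xi|\le H$ at all nodes of depth at most $L+1$.

For $\boldsymbol a\in\mathcal A^L$, put $q_n^\xi=\prod_{i<n}\gamma(1-\beta^\xi(a_i))$ and
$$J_\xi(s,\boldsymbol a)=\sum_{n=1}^Lq_n^\xi\,\phi_\xi(x_n)^\top\big(\theta^\xi+\gamma\beta^\xi(a_n)v^\xi\big),\qquad V_\xi(s)=\max\Big\{0,\max_{\boldsymbol a}J_\xi(s,\boldsymbol a)\Big\}.$$
Lemma C.1 shows that $V_\xi\le H$.

**Loss.** At a node $x$ of depth $n\le L$, hypothesis $\xi$ makes the prediction
$$F_\xi(x)=\Big(\gamma\beta^\xi(a_n),\ \ \tfrac1L\textstyle\sum_{i\le n}\phi_\xi(x_i)^\top\theta^\xi,\ \ \tfrac1H\phi_\xi(x)^\top v^\xi,\ \ \tfrac1{\sqrt A}\big(\phi_\xi(x\oplus a)\big)_{a\in\mathcal A}\Big).$$
In round $t$ of an episode, let $x^{(t)}$ consist of the last observed state and the actions played since, including that of round $t$. Let $R_t$ be the total reward of these actions. For $\zeta\in\Xi$, the target is
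$$Y_t^\zeta=\Big(\mathbb I(\text{data-burst in round }t),\ \ \tfrac1LR_t,\ \ \tfrac1HV_\zeta(s_{t+1}),\ \ \tfrac1{\sqrt A}\big(\phi(s_{t+1},a)\big)_{a\in\mathcal A}\Big).$$
The coordinate projection $\Pi_t$ always keeps the first block. It keeps the second if the episode ends in round $t$, and the last two if a data-burst occurs. The agent can therefore evaluate
$$\mathcal L_k(\xi;\zeta)=\sum\big\|\Pi_t\big(F_\xi(x^{(t)})-Y_t^\zeta\big)\big\|^2,$$
where the sum is over the rounds $t\le L$ of episodes $1,\dots,k-1$.

Fix a finite set $\Xi_0\subseteq\Xi$ with $\log|\Xi_0|\le CAd^2\iota$, such that every $\xi\in\Xi$ has some $\zeta\in\Xi_0$ with
$$\sup_x\|F_\xi(x)-F_\zeta(x)\|\le\tfrac1{KL},\qquad\|V_\xi-V_\zeta\|_\infty\le\tfrac1{KL}.\tag{1}$$
Such a set exists by Lemma C.1. Let $\rho=256L\log(3|\Xi_0|^2/p)$.

> **Algorithm 1.** For each episode $k=1,\dots,K$:
>
> 1. Set $\mathcal C_k=\{\zeta\in\Xi_0:\mathcal L_k(\zeta;\zeta)\le\min_{\xi\in\Xi_0}\mathcal L_k(\xi;\zeta)+\rho\}$. If this set is empty, use $\Xi_0$.
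> 2. Whenever a state $s$ is observed, choose $(\xi,\boldsymbol a)\in\mathcal C_k\times\mathcal A^L$ maximizing $J_\xi(s,\boldsymbol a)$, breaking ties in a fixed order.
> 3. Play $\boldsymbol a$, followed by repetitions of a fixed action, until a data-burst or termination.

Steps 2 and 3 define an augmented policy $\pi^k$ before $s_1^k$ is chosen.

### 4.2 Theoretical Guarantees

For $\mathcal B\subseteq\mathcal A$, define
$$\kappa(\mathcal B)=\min\big(\{1\}\cup\{\gamma\beta(a):a\notin\mathcal B\}\big),\qquad\Phi(\mathcal B)=\sup_{m\ge0}\ \min\Big\{K\gamma^m,\sqrt{K\gamma^mN_m(\mathcal B)}\Big\}.$$

**Theorem 4.1** (Fully online regret). Under Assumption 2.1, with probability at least $1-p$, Algorithm 1 satisfies
$$\mathcal R_K\le\mathsf P\cdot\Phi(\mathcal B),\qquad\mathsf P=\frac{CA^2d^{7/2}H^{11/2}\iota^5}{\sqrt{\kappa(\mathcal B)}},$$
simultaneously for all sets $\mathcal B$ that contain every blind action.

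**Corollary 4.2.** On the same event, for every such $\mathcal B$ and $B=|\mathcal B|$:

1. If $B\ge1$, then $\mathcal R_K\le\mathsf P\,d\,H^{((B-1)d^2+d)/2}\sqrt K$.
2. $\mathcal R_K\le\mathsf PK^\alpha$, where $\alpha=\frac12$ if $\gamma B\le1$ and $\alpha=\frac{\log B}{\log(B/\gamma)}$ otherwise.

Taking $\mathcal B=\mathcal A$ gives $\kappa=1$, so the first bound is $\widetilde O(\sqrt K)$ uniformly over all $\beta$. The power of the logarithm does not depend on $d$. With at most one blind action, the second bound is $\sqrt K$ with a polynomial coefficient for every $\gamma$. The algorithm does not need to know $\mathcal B$. The proofs are in Appendix C.

### 4.3 Lower Bounds

Fix any $\beta$ with exactly $B\ge2$ blind actions. Both results below apply to randomized, history-dependent agents that know $\beta$, and both use a fixed initial state.

**Theorem 4.3** (Horizon exponent). Suppose $d\ge90$, $H\ge48Bd^3$ and $\log K\ge CBH^4\log(Bd)$. Let $D_-=(B-1)(d-87)^2$. For every agent there is a linear ATST-MDP of dimension $d$ with
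$$\mathbb E\mathcal R_K\ge\frac1{384}\Big(\frac{H}{24Bd^3}\Big)^{(D_--3)/2}\sqrt K.$$

The exponents of $H$ here and in Corollary 4.2(1) are both $(B-1)d^2/2+O(Bd)$. Logarithms do not affect this comparison. Taking $p=1/(KH)$ turns the upper bound into one on the expectation, and at the smallest admissible $K$ we have $\iota^5=O(H^{20})$ for fixed $A$ and $d$.

**Theorem 4.4** (Episode exponent). Suppose $\gamma B>1$ and $d\ge\log_2K+6$. For every agent there is a linear ATST-MDP of dimension $d$ with $\mathbb E\mathcal R_K\ge\gamma K^\alpha/16$, where $\alpha=\log B/\log(B/\gamma)$.

Thus, for fixed $\gamma$ and $\beta$, regret $\widetilde O(\mathrm{poly}(d)\sqrt K)$ is attainable online **if and only if** $\gamma B\le1$. Above this threshold, the exponent in Corollary 4.2(2) is optimal among bounds polynomial in $d$. The proofs are in Appendix D.

## 5 Discussion and Future Work

The feature estimate in [RM25] is unnecessary for $\sqrt K$ regret. When $\gamma B>1$, what it buys is polynomial dependence on $d$ at that rate, which no fully online agent can have.

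Our results have three limitations. The factor $\mathsf P$ is not optimized, and it exceeds the coefficient that [RM25] obtain with an accurate estimate. Algorithm 1 uses exhaustive search, so computational efficiency remains open. Finally, Theorem 4.3 needs large $d$, $H$ and $K$, and it leaves an additive $O(Bd)$ gap in the exponent.

## A Additional Related Work

**Confidence sets and generic matrices.** Step 1 of Algorithm 1 follows GOLF [JLM21], whose subtraction of the minimal loss goes back to [ASM08]. Lemma C.4 is a version of the elliptical potential lemma (see [APS11]) with a regularizer from [KW60]. The growth of the algebra of generic matrices, and the device of making one of them diagonal, are classical [Pro67].

**Open-loop planning.** Bubeck and Munos [BM10] found a threshold at $\gamma\sqrt A=1$ for simple regret with a simulator. Our threshold $\gamma B=1$ is an analogue for cumulative regret under geometric termination, in which only blind actions count.

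**Lower bounds.** Theorem 4.4 uses the familiar combination lock (see [KAL16]). The construction for Theorem 4.3 borrows three ideas: pigeonholing onto a strictly convex level set [Beh46], rescaling weighted automata into stochastic ones [Tur69], and the change of measure of [Aue+02].

## B Word Dimension: Proofs

**Proof of Lemma 3.3.** The bound $N_m\le B^m$ counts words. For the second bound, fix $a_0\in\mathcal B$. Suppose a relation $\sum_wc_wX_w=0$ holds whenever $X_{a_0}$ is diagonal. By simultaneous conjugation, it holds whenever $X_{a_0}$ has $d$ distinct real eigenvalues. Such tuples form a nonempty open set, so the polynomial relation holds identically.

Restricting to diagonal $X_{a_0}$ therefore preserves $N_m$. After this restriction, each of the $d^2$ entries of $X_w$ is a homogeneous polynomial of degree $m$ in $D_+$ variables. Counting monomials gives the binomial bound. Finally, $\sum_m\binom{m+D_+-1}{m}\gamma^m=H^{D_+}$. ∎

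## C Episodic Learning: Proofs

For $V:\mathcal S\to[0,H]$, Fact 3.1 shows that $\xi[V]=((M_a)_a,\theta,v(V),\beta)$ belongs to $\Xi$. The function $J_{\xi[V]}$ is $\mathbb TV$ truncated after $L$ rounds. Hence, for any continuation of $\boldsymbol a\in\mathcal A^L$,
$$0\le\mathbb TV(s,\boldsymbol a)-J_{\xi[V]}(s,\boldsymbol a)\le\gamma^LH.\tag{2}$$

Write $\bar\xi=\xi[V_\xi]$. At a node $x$ with last action $a_n$, the errors of $\xi$ are
$$\delta^\beta=\gamma(\beta^\xi-\beta)(a_n),\qquad\delta^\phi=\phi_\xi(x)-\phi(x),$$
$$\delta^r=\phi_\xi(x)^\top\theta^\xi-\phi(x)^\top\theta,\qquad\delta^v=\tfrac1H\big(\phi_\xi(x)^\top v^\xi-\phi(x)^\top v(V_\xi)\big).$$
The conditional expectation of $\|\Pi_t(F_\xi-F_{\bar\xi})(x)\|^2$ given $x^{(t)}=x$ is
$$Q_\xi(x)=\delta^\beta(x)^2+\frac{\big(\sum_{i\le n}\delta^r(x_i)\big)^2}{HL^2}+\gamma\beta(a_n)\Big(\delta^v(x)^2+\frac1A\sum_a\|\delta^\phi(x\oplus a)\|^2\Big).$$

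Let $\mathbb E_k$ condition on the first $k-1$ episodes and on $s_1^k$. Define $\nu_k(f)=\mathbb E_k\sum_tf(x^{(t)})$, summing over the rounds $t\le L$ played in episode $k$. The measure $\nu_k$ has mass at most $H$.

### C.1 Some Technical Lemmas

**Lemma C.1** (Value differences). For $\xi,\zeta\in\Xi$, write $r_n^\xi=\phi_\xi(x_n)^\top\theta^\xi$ and $u_n^\xi=\phi_\xi(x_n)^\top v^\xi$. Then $|J_\xi|\le H$ and
$$|J_\xi-J_\zeta|(s,\boldsymbol a)\le\sum_{n\le L}q_n^\zeta\Big(|r_n^\xi-r_n^\zeta|+\gamma\beta^\zeta(a_n)|u_n^\xi-u_n^\zeta|+2H\gamma|\beta^\xi-\beta^\zeta|(a_n)\Big).$$
Moreover, a set $\Xi_0$ as in (1) exists.

**Lemma C.2** (Confidence sets). With probability at least $1-p$, for all $k$:

- (a) some $\zeta\in\mathcal C_k$ satisfies $\|V_\zeta-V^*\|_\infty\le2/K$;
- (b) every $\xi\in\mathcal C_k$ satisfies $\sum_{j<k}\nu_j(Q_\xi)\le4\rho$.

Now fix $\mathcal B$ with $\kappa=\kappa(\mathcal B)>0$. For a node $x$ of depth $n$, let $j\le n$ be the largest index such that $j=1$ or $a_{j-1}\notin\mathcal B$. We call $x^\circ=x_j$ the *anchor* of $x$, and $n-j$ its *lag*. Write $m'=\max\{m-1,0\}$. The next lemma is the reason that only actions in $\mathcal B$ enter $\Phi$.

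**Lemma C.3** (Localization). Each $\xi\in\Xi_0$ has a vector-valued map $g_\xi$, defined on nodes of depth at most $L$, with the following properties.

- (a) We have $\|g_\xi\|^2\le12Ad^2$. On nodes of lag $m$, $g_\xi(x)$ is a linear function of a bounded vector $\chi_m(x)\in\mathbb R^{dAN_{m'}}$ that does not depend on $\xi$.
- (b) We have $|\delta^r(x)|+H\gamma\beta(a_n)|\delta^v(x)|\le2dH\sum_{i\le n}\|g_\xi(x_i)\|$.
- (c) If $\sum_{j<k}\nu_j(Q_\xi)\le4\rho$, then $\sum_{j<k}\nu_j(\|g_\xi\|^2)\le\Gamma:=72\rho A^2d^2L^3/\kappa$.

**Lemma C.4** (Potential). Let $\chi$ be a bounded measurable map into $\mathbb R^D$, and let $\nu_1,\dots,\nu_K$ be measures of mass at most $H$. For each $k$, let $\mathcal G_k$ be a nonempty finite set of maps $g=Z\chi$, with $Z$ a matrix, satisfying $\|g\|\le F$ and $\sum_{j<k}\nu_j(\|g\|^2)\le\Gamma_0$. Then
$$\sum_k\nu_k\Big(\max_{g\in\mathcal G_k}\|g\|^2\Big)\le(\Gamma_0+2HF^2)\,D\log(1+K).$$

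### C.2 Proof of Theorem 4.1 and Corollary 4.2

Work on the event of Lemma C.2, which does not depend on $\mathcal B$.

**Regret decomposition.** Let $\bar V=\max_{\xi\in\mathcal C_k}V_\xi$, so that $\bar V\ge V^*-2/K$. If the algorithm chooses $(\xi,\boldsymbol a)$ at $s$, then $\bar V(s)=\max\{0,J_\xi(s,\boldsymbol a)\}$. By (2), $J_{\bar\xi}\le\mathbb TV_\xi\le\mathbb T\bar V$. Also $\mathbb T\bar V\ge0$. Lemma C.1 therefore gives
$$\bar V(s)\le\mathbb T\bar V(s,\boldsymbol a)+\sum_{n\le L}q_n^{\bar\xi}E_k(x_n),$$
where
$$E_k=\max_{\xi\in\mathcal C_k}\big(|\delta^r|+H\gamma\beta(a_n)|\delta^v|+2H|\delta^\beta|\big)\le6H.$$
Here $q_n^{\bar\xi}$ is the true probability of reaching $x_n$ before a data-burst or termination.

Subtract the Bellman equation of $\pi^k$ and iterate over data-bursts. The remainder after $u$ iterations is at most $\gamma^uH$, which tends to zero. Rounds after the $L$-th contribute at most $6H^2\gamma^L\le2/K$. Thus
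$$\mathcal R_K\le4+\sum_k\nu_k(E_k).$$

Put $G_k=\max_{\xi\in\mathcal C_k}\|g_\xi\|$. The prefixes of $x^{(t)}$ are the nodes of the rounds since the last observation, and each round is used in this way at most $L$ times. Lemma C.3(b) gives
$$\mathcal R_K\le4+2dHL\sum_k\nu_k(G_k)+2H\sum_k\nu_k\Big(\max_{\xi\in\mathcal C_k}|\delta^\beta|\Big).\tag{3}$$

**Summing over lags.** Let $\nu_{k,m}$ be the restriction of $\nu_k$ to nodes of lag $m<L$. Such nodes occur only in rounds $t>m$, so $\nu_{k,m}$ has mass at most $H\gamma^{m'}$. Since $24HAd^2\le\Gamma$, Lemmas C.2–C.4 give
$$\sum_k\nu_{k,m}(G_k^2)\le2\Gamma dAN_{m'}\iota.$$
Using either Cauchy–Schwarz or the bound $G_k^2\le12Ad^2$, we obtain
$$\sum_k\nu_{k,m}(G_k)\le\sqrt{2\Gamma dAH\iota}\ \min\Big\{K\gamma^{m'},\sqrt{K\gamma^{m'}N_{m'}}\Big\}.$$
We have $\Gamma\le CA^3d^4L^4\iota/\kappa$. So the middle term of (3) is at most
$$2dHL^2\sqrt{2\Gamma dAH\iota}\,\Phi\le CA^2d^{7/2}H^{3/2}L^4\iota\,\kappa^{-1/2}\Phi.$$

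The error $\delta^\beta$ is linear in the indicator vector of $a_n$ and is bounded by one. By Lemma C.4 and Cauchy–Schwarz, the last term of (3) is at most $2H\sqrt{KH(4\rho+2H)A\iota}$. This is absorbed by the previous bound because $\Phi\ge\sqrt K$. Substituting $L\le3H\iota$ proves Theorem 4.1.

**The corollary.** Part 1 follows from $\gamma^mN_m\le d^2H^{D_+}$. For part 2, use $N_m\le B^m$. If $\gamma B\le1$, then $\Phi\le\sqrt K$. Otherwise $K\gamma^m$ decreases in $m$ and $\sqrt{K(\gamma B)^m}$ increases. Both equal $K^\alpha$ at $m=\log K/\log(B/\gamma)$, so $\Phi\le K^\alpha$. ∎

### C.3 Proof of Lemma C.1

Abbreviate $\beta_n^\xi=\beta^\xi(a_n)$. Set $J_{L+1}^\xi=0$ and
$$J_n^\xi=r_n^\xi+\gamma\beta_n^\xi u_n^\xi+\gamma(1-\beta_n^\xi)J_{n+1}^\xi.$$
Then $J_1^\xi=J_\xi(s,\boldsymbol a)$, and $|J_n^\xi|\le1+\gamma H=H$ by induction. The stated inequality follows by unrolling
$$J_n^\xi-J_n^\zeta=(r_n^\xi-r_n^\zeta)+\gamma\beta_n^\zeta(u_n^\xi-u_n^\zeta)+\gamma(\beta_n^\xi-\beta_n^\zeta)(u_n^\xi-J_{n+1}^\xi)+\gamma(1-\beta_n^\zeta)(J_{n+1}^\xi-J_{n+1}^\zeta).$$

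Give the parameters the norm $\max\{\max_a\|M_a\|,\|\theta\|,\|v\|/H,\|\beta\|_\infty\}$. Then $\Xi$ lies in a ball of radius $\sqrt d$ in dimension at most $4Ad^2$.

Suppose $\xi$ and $\zeta$ are within distance $\eta$. Telescoping the matrix products gives $\|\phi_\xi-\phi_\zeta\|\le L\sqrt d\,\eta$ up to depth $L+1$. Hence $r_n$ and $u_n/H$ change by at most $2Ld\eta$. It follows that $\|F_\xi-F_\zeta\|\le4Ld\eta$ and $\|V_\xi-V_\zeta\|_\infty\le6H^2Ld\eta$.

Take $\eta=(6KH^2L^2d)^{-1}$, and let $\Xi_0$ be a maximal $\eta$-separated subset of $\Xi$. It satisfies (1) and has at most $(1+2\sqrt d/\eta)^{4Ad^2}$ elements. ∎

### C.4 Proof of Lemma C.2

Predictions and targets have norm at most $2$. Changing a prediction by $\eta$ therefore changes its loss by at most $8\eta$.

Fix $\xi,\zeta\in\Xi_0$. Let $Z_k$ be the contribution of episode $k$ to $\mathcal L(\xi;\zeta)-\mathcal L(\bar\zeta;\zeta)$, and put
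$$\mathcal E_k=\mathbb E_k\sum_{t\le L}\|\Pi_t(F_\xi-F_{\bar\zeta})(x^{(t)})\|^2.$$
Given the actions, the termination and data-burst coins are independent of the hidden states. By Fact 3.1, each block of $\Pi_t(Y_t^\zeta-F_{\bar\zeta}(x^{(t)}))$ has mean zero given the agent's history and current action. The cross terms in $Z_k$ thus have mean zero, and $\mathbb E_kZ_k=\mathcal E_k$.

Each summand of $Z_k$ is at most $8\|\Pi_t(F_\xi-F_{\bar\zeta})(x^{(t)})\|\le32$ in absolute value. Hence $|Z_k|\le32L$ and $\mathbb E_kZ_k^2\le64L\mathcal E_k$. Put $\lambda=1/(128L)$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb E_ke^{-\lambda Z_k}\le e^{-\lambda\mathcal E_k/2}$.

By Ville's inequality and a union bound, with probability at least $1-p$,
$$\mathcal L_k(\xi;\zeta)-\mathcal L_k(\bar\zeta;\zeta)\ge\tfrac12\sum_{j<k}\mathcal E_j-\tfrac\rho2\qquad\text{for all }k\text{ and all }\xi,\zeta\in\Xi_0.\tag{4}$$

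**(a)** Let $\zeta\in\Xi_0$ approximate $\xi[V^*]$ as in (1). By (2), $\|V_\zeta-V^*\|_\infty\le2/K$. The predictions of $\xi[V^*]$ and $\bar\zeta$ differ only in the third block, and by at most $2/K$. So $\|F_\zeta-F_{\bar\zeta}\|\le3/K$. There are at most $KL$ loss terms, and (4) gives
$$\mathcal L_k(\zeta;\zeta)\le\mathcal L_k(\bar\zeta;\zeta)+24L\le\min_{\xi\in\Xi_0}\mathcal L_k(\xi;\zeta)+\rho/2+24L.$$
Since $24L\le\rho/2$, the hypothesis $\zeta$ passes the test in Step 1.

**(b)** For $\xi\in\mathcal C_k$, compare with the point of $\Xi_0$ that approximates $\bar\xi$. This gives $\mathcal L_k(\xi;\xi)\le\mathcal L_k(\bar\xi;\xi)+8+\rho$. Applying (4) with $\zeta=\xi$ yields $\sum_{j<k}\nu_j(Q_\xi)\le3\rho+16\le4\rho$. ∎

### C.5 Proof of Lemma C.3

Write $x=x^\circ\oplus w$. We define *local* errors by starting the hypothesis from the true feature of the anchor:
$$e^r(x)=\phi(x^\circ)^\top(M_w^\xi\theta^\xi-M_w\theta),\qquad e^v(x)=\tfrac1H\phi(x^\circ)^\top\big(M_w^\xi v^\xi-M_wv(V_\xi)\big),$$
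$$e^a(x)^\top=\phi(x^\circ)^\top(M_{wa}^\xi-M_{wa})\qquad(a\in\mathcal A).$$
Set
$$g_\xi(x)=\Big(e^r(x),\ \sqrt{\gamma\beta(a_n)}\,e^v(x),\ \mathbb I(a_n\notin\mathcal B)\,(e^a(x))_{a\in\mathcal A}\Big).$$
The definitions give
$$\begin{aligned}\delta^r(x)&=e^r(x)+\delta^\phi(x^\circ)^\top M_w^\xi\theta^\xi,\\ \delta^v(x)&=e^v(x)+\delta^\phi(x^\circ)^\top M_w^\xi v^\xi/H,\\ \delta^\phi(x\oplus a)^\top&=e^a(x)^\top+\delta^\phi(x^\circ)^\top M_{wa}^\xi.\end{aligned}\tag{5}$$

**(a)** We have $|e^r|,|e^v|\le2d$ and $\|e^a\|\le2\sqrt d$, which gives the norm bound.

If the lag is $m\ge1$, then $w=w'a_n$ with $w'\in\mathcal B^{m-1}$. Choose basis words $u_1,\dots,u_{N_{m-1}}$ and coefficient vectors $c(w')$ such that $X_{w'}=\sum_ic_i(w')X_{u_i}$ for every tuple of matrices. This identity applies to both $M$ and $M^\xi$. For fixed $a_n$, the vector $g_\xi(x)$ is therefore bilinear in $\phi(x^\circ)$ and $c(w')$. Take $\chi_m(x)=\phi(x^\circ)\otimes c(w')\otimes\mathbf 1_{a_n}$, where $\mathbf 1_{a_n}\in\mathbb R^A$ is the indicator vector. For $m=0$, omit the factor $c(w')$.

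**(b)** The error $\delta^\phi$ vanishes at depth one. Let $x^\circ=x_j$. Iterating the last line of (5) through the earlier anchors gives
$$\delta^\phi(x^\circ)^\top=\sum_{i<n:\ a_i\notin\mathcal B}e^{a_{i+1}}(x_i)^\top M^\xi_{a_{i+2}\cdots a_j}.$$
Substitute this into the first two lines of (5). Each resulting matrix product is a single $M^\xi_u$ with $|u|\le L$, so its norm is at most $\sqrt d$. Both $|\delta^r(x)|$ and $\gamma\beta(a_n)|\delta^v(x)|$ are thus at most $d\sum_{i\le n}\|g_\xi(x_i)\|$.

**(c)** Let $\nu=\sum_{j<k}\nu_j$. The error $\delta^r(x^{(t)})$ is the cumulative reward error at $x^{(t)}$ minus, if the depth exceeds one, the cumulative error at $x^{(t-1)}$. So $\nu(Q_\xi)\le4\rho$ implies
$$\nu((\delta^r)^2)\le16\rho HL^2,\qquad\nu(\gamma\beta(a_n)(\delta^v)^2)\le4\rho,$$
$$P:=\nu\Big(\mathbb I(a_n\notin\mathcal B)\sum_a\|\delta^\phi(x\oplus a)\|^2\Big)\le4\rho A/\kappa.$$

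An anchor of depth greater than one has the form $y\oplus a$, where $y$ is the node of an earlier round and ends with an action outside $\mathcal B$. Each such round serves at most $L$ later rounds. Hence $\nu(\|\delta^\phi(x^\circ)\|^2)\le LP$.

The correction terms in (5), over all $a$, have total squared norm at most $3Ad^2\|\delta^\phi(x^\circ)\|^2$. Therefore
$$\nu(\|g_\xi\|^2)\le2(16\rho HL^2+4\rho+P)+6Ad^2LP\le\Gamma.\qquad∎$$

### C.6 Proof of Lemma C.4

We may assume that the range of $\chi$ spans $\mathbb R^D$. By the Kiefer–Wolfowitz theorem [KW60], some probability measure on the closure of this range has an invertible second-moment matrix $\Sigma$ with $\chi^\top\Sigma^{-1}\chi\le D$ everywhere.

Put $\Lambda_k=H\Sigma+\sum_{j\le k}\nu_j(\chi\chi^\top)$. For $g=Z\chi\in\mathcal G_k$,
$$\|g\|^2\le\operatorname{tr}(Z\Lambda_kZ^\top)\,\chi^\top\Lambda_k^{-1}\chi\le(\Gamma_0+2HF^2)\,\chi^\top\Lambda_k^{-1}\chi.$$
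Moreover,
$$\nu_k(\chi^\top\Lambda_k^{-1}\chi)=\operatorname{tr}(I-\Lambda_k^{-1}\Lambda_{k-1})\le\log\det\Lambda_k-\log\det\Lambda_{k-1}.$$
Sum over $k$. Since $\operatorname{tr}(\Lambda_0^{-1}\Lambda_K)\le D(1+K)$, the AM–GM inequality gives $\log\det(\Lambda_0^{-1}\Lambda_K)\le D\log(1+K)$. ∎

## D Lower Bounds: Proofs

Name the blind actions $0,\dots,B-1$ and call them letters.

### D.1 Hidden Chains as Linear ATST-MDPs

A *hidden chain* consists of a set of at most $d-2$ indices, an initial sub-probability row vector $\pi_0$, a substochastic matrix $P_b$ for each letter $b$, and a payoff $f(i)\in[-\frac12,\frac12]$ for each index.

Add indices $\mathsf{init}$ and $\mathsf{dead}$ with payoff zero, and pad to $d$ indices with unused ones. Set $P_b(\mathsf{init},\cdot)=\pi_0P_b$. Send all missing mass to the absorbing index $\mathsf{dead}$. For a non-blind action $a$, let $P_a$ send every index to $\mathsf{dead}$. Define
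$$\mathcal S=[d]^{\mathcal A},\qquad\phi(s,a)=\mathbf 1_{s(a)},\qquad\mu_i=\bigotimes_{a\in\mathcal A}P_a(i,\cdot),\qquad\theta_i=\tfrac12+f(i).$$
Assumption 2.1 holds, and $\phi$ does not depend on the chain. The initial state has $s_1(a)=\mathsf{init}$ for blind $a$ and $s_1(a)=\mathsf{dead}$ otherwise.

Let $W$ be the initial run of blind actions in an episode, with its first action removed. It is empty if there is no such run. The indices $s_t(a_t)$ follow the hidden chain along $W$. Let $G$ be the sum of their payoffs. Then
$$\mathbb E[G\mid W]=\sum_{\emptyset\ne w\preceq W}\pi_0P_wf,\qquad\text{expected return}=H/2+\mathbb EG.$$

Every state revealed by a data-burst has all coordinates equal to $\mathsf{dead}$. Every total revealed in a round $t$ equals $t/2+G$. Consequently, given earlier episodes, the law of $W$ does not depend on the chain, and the feedback depends on the chain only through the law of $G$ given $W$. Also, $|W|\ge n$ has conditional probability at most $\gamma^n$, with equality if only blind actions are played.

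### D.2 Proof of Theorem 4.4

Let $n$ be least with $(B/\gamma)^n\ge4K$. Then $1\le n\le\log_2K+3$. For a word $w$ of length $n$, take a path of $n+1$ indices that advances on the successive letters of $w$ and otherwise dies. Its last index pays $\frac12$ and then dies, and the other indices pay zero. Thus $G=\frac12\mathbb I(w\preceq W)$, and the optimal value is $H/2+\gamma^n/2$.

Let $\mathbb P_0$ refer to a chain with zero payoffs. The two interactions coincide until $w$ is first played, so
$$\mathbb P_w(w\preceq W_k)\le\mathbb P_0(w\preceq W_k)+\gamma^n\sum_{j<k}\mathbb P_0(w\preceq W_j).$$
The average of the right side over $w$ is at most $\gamma^n(B^{-n}+K\gamma^nB^{-n})\le\frac34\gamma^n$. Some $w$ therefore forces expected regret at least $K\gamma^n/8$. Minimality of $n$ and $\alpha>\frac12$ give $\gamma^n\ge\gamma(4K)^{\alpha-1}\ge\gamma K^{\alpha-1}/2$. ∎

### D.3 The Construction for Theorem 4.3

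We combine two chains. A *filter* with 80 indices penalizes words that leave a prescribed set. A *detector* with $D_-$ free weights then singles out one of very many words within that set. Put
$$m=d-87,\qquad D=D_-=(B-1)m^2,\qquad n=\lfloor H/(4d)\rfloor,\qquad\ell=n(2m+3)+1.$$
Then $\ell\le H/2$, so $\gamma^\ell\ge\frac12$.

**Target words.** A *block* is a word $0^ib\,0^j11$ with $i,j\ge1$ and $b\in\{1,\dots,B-1\}$. Its *label* is $\sigma(i,b,j)=bm^2+im+j$. The blocks with $i,j\le m$ correspond bijectively to an interval $I$ of $D$ integer labels.

A *complete word* is a concatenation of blocks followed by one more letter $1$. We number its blocks from the end, so that $\sigma_1$ is the label of the last block. Its *score* is $\sum_tt\sigma_t$.

There are $\binom{n+D-1}{D-1}\ge(n/D)^{D-1}$ nondecreasing sequences $\tau\in I^n$, and their scores take at most $Dn^2$ values. Choose a most common score $z_0$. Let $\mathcal T$ be the set of sequences with that score, and let $N=|\mathcal T|$. Since $D\ge9$, we have $D^3\le3^{D-3}$, and so
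$$N\ge\frac{(n/D)^{D-3}}{D^3}\ge\Big(\frac{H}{24Bd^3}\Big)^{D-3}\ge16.\tag{6}$$
For $\tau\in\mathcal T$, let $w_\tau$ be the complete word with labels $\tau$ and all $i,j\le m$. Its length is at most $\ell$.

**The filter.** Consider a deterministic machine with eight control states and registers $c,y,z$. It begins in `start` with all registers zero. Every transition not listed below leads to the absorbing state `error`.

| From | Letter | To | Update |
|---|---|---|---|
| `start`, `run1` | $0$ | `run1` | $y\gets y+m$ |
| `run1` | $b\ge1$ | `mid` | $y\gets y+bm^2$ |
| `mid`, `run2` | $0$ | `run2` | $y\gets y+1$ |
| `run2` | $1$ | `close` | none |
| `close` | $1$ | `start` | $c\gets c+1$, $z\gets z+y$ |
| `start` | $1$ | `end` | none |
| `end`, `after` | $0$ | `after` | none |

The machine is in `end` exactly after a complete word, and then $c$ is the number of blocks and $z$ is the score. It visits `end` at most once, so no $w_\tau$ is a prefix of another.

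Define the integer $\operatorname{pen}(w)$ to be $(c-n)^2+(z-z_0)^2$ in `end`, one in `error`, and zero elsewhere. Call $w$ *clean* if all its prefixes have zero penalty. Every prefix of $w_\tau000\cdots$ is clean.

Create one index for each pair of a control state and a monomial of degree at most two in $c,y,z$. There are $8\cdot10=80$ such indices. Represent a configuration by the row vector holding the monomial values at its control state and zeros elsewhere. The initial configuration is a coordinate vector.

Each letter acts on this vector linearly, by a nonnegative matrix with at most ten nonzero entries per row, each at most $B^2m^4$. Multiply these matrices by $\lambda_0=1/(20B^2d^4)$, so that their row sums are at most $\frac12$.

The penalty is a linear function of the unscaled vector, with coefficients bounded in absolute value by $U=n^2+z_0^2$. Use these coefficients times $-1/(2U)$ as payoffs. If the filter has initial mass $\frac14$, it contributes $-\operatorname{Pen}(W)$ to $\mathbb E[G|W]$, where
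$$\operatorname{Pen}(w)=\frac1{8U}\sum_{\emptyset\ne w'\preceq w}\lambda_0^{|w'|}\operatorname{pen}(w')\in[0,1].$$
The upper bound holds because the filter's mass at least halves with each letter.

**The detector.** Fix $\tau\in\mathcal T$. Define $\omega:I\to\mathbb Z_{\ge0}$ by $\omega(\min I)=0$ and
$$\omega(\sigma+1)-\omega(\sigma)=2\,\#\{t:\tau_t\le\sigma\}+1.$$
The increments of $\sigma\mapsto\omega(\sigma)-2t\sigma$ are at most $-1$ for $\sigma<\tau_t$ and at least $1$ for $\sigma\ge\tau_t$. This function is therefore uniquely minimized at $\tau_t$. Summing over $t$ shows that
$$\sum_t\omega(\sigma_t)\ge\sum_t\omega(\tau_t)+1\qquad\text{for every }(\sigma_t)\in I^n\setminus\{\tau\}\text{ with score }z_0.\tag{7}$$

Set $\Omega=3n^2D$, which exceeds $\sum_t\omega(\tau_t)$. Also set $\lambda=\lambda_0/d$ and $\varepsilon=\lambda^\ell/N$. The detector has indices $0,\dots,m+1,\mathsf{ret},\mathsf{out}$ and starts at $0$. Its edges are:

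- on letter $0$, the shifts $i\to i+1$ for $0\le i\le m$, each of weight $\lambda$;
- on letter $1$, the edges $m+1\to\mathsf{ret}$, $\mathsf{ret}\to0$ and $0\to\mathsf{out}$, each of weight $\lambda$;
- on each letter $b\ge1$, the *jumps* $i\to m+1-j$ for $i,j\in[m]$, of weight $\lambda\varepsilon^{\Omega+\omega(\sigma(i,b,j))}$.

Let $h_\tau(w)$ be the total weight of the paths from $0$ to $\mathsf{out}$ that read $w$. All row sums are at most $\lambda_0$, so $h_\tau(w)\le\lambda_0^{|w|}$.

**Lemma D.1** (Isolation). We have $h_\tau(w_\tau)\ge\eta:=\lambda^\ell\varepsilon^{(n+1)\Omega}$. Every clean word $w\ne w_\tau$ satisfies $h_\tau(w)\le h_\tau(w_\tau)/N$.

*Proof.* If $h_\tau(w)>0$, then $w=1$ or $w$ ends in $111$. The word $1$ is not clean. The filter can read $111$ without error only by finishing in `end`. So it suffices to consider complete words with $n$ blocks and score $z_0$.

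Call the total exponent of $\varepsilon$ along a path its *cost*. The middle letter of a block is preceded and followed by $0$. A path reads it from an index in $\{1,\dots,m+1\}$, and $\mathsf{ret}$ has no edge on $0$. The path must therefore jump at that letter. Hence every path to $\mathsf{out}$ has at least $n$ jumps.

A path with exactly $n$ jumps reads each closing $11$ along $m+1\to\mathsf{ret}\to0$. It thus starts every block at $0$, and in the block $0^ib\,0^j11$ it jumps from $i$ to $m+1-j$. Such a path exists exactly when all $i,j\le m$, and its cost is $n\Omega+\sum_t\omega(\sigma_t)$.

On $w_\tau$ this cost is $c_\tau=n\Omega+\sum_t\omega(\tau_t)<(n+1)\Omega$. So $h_\tau(w_\tau)\ge\lambda^\ell\varepsilon^{c_\tau}\ge\eta$.

On any other word under consideration, a path with $n$ jumps costs at least $c_\tau+1$ by (7). A path with more jumps costs at least $(n+1)\Omega\ge c_\tau+1$. There are at most $d^{|w|}$ paths, so
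$$h_\tau(w)\le(d\lambda)^{|w|}\varepsilon^{c_\tau+1}\le\lambda^\ell\varepsilon^{c_\tau}/N.\qquad∎$$

### D.4 Proof of Theorem 4.3

Put $C_1=16U/\eta$ and $\Delta=\frac1{48}\sqrt{N/K}$. Since $N\le D^n$, we have $\log(1/\varepsilon)\le CH\log(Bd)$. Also $(n+1)\Omega\le BH^3$ and $\log U\le C\log(BdH)$. The hypothesis on $K$ therefore ensures
$$K\ge C_1^4N^3,\qquad\text{and hence}\qquad4\Delta/\eta\le C_1\Delta\le1.$$

**Instances.** Instance $\tau$ consists of the filter, the detector for $\tau$, and one noise index that moves to $\mathsf{out}$ on every letter. This makes $80+(m+4)+1=d-2$ indices. Each of the three parts has initial mass $\frac14$, and the remaining mass is dead. Outside the filter, the only nonzero payoff is $f(\mathsf{out})=\frac12$.

In instance $\tau$, multiply the weight of the edge $0\to\mathsf{out}$ by $4\Delta/h_\tau(w_\tau)\le1$. Instance $0$ is any one of these instances with that edge deleted.

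In instance $\tau$, the probability of reaching $\mathsf{out}$ through the detector while reading $w$ is
$$p_\tau(w)=\Delta\sum_{w'\preceq w}\frac{h_\tau(w')}{h_\tau(w_\tau)}.$$
At most one clean prefix contributes, because `end` is visited at most once, and Lemma D.1 bounds its contribution. If the first penalized prefix has length $t_0$, the prefixes that are not clean contribute at most $2\Delta\lambda_0^{t_0}/\eta$. In that case $\operatorname{Pen}(w)\ge\lambda_0^{t_0}/(8U)$. Therefore
$$p_\tau(w)\le\Delta\big(\mathbb I(w_\tau\preceq w)+1/N+C_1\operatorname{Pen}(w)\big).\tag{8}$$

**Regret.** In instance $\tau$,
$$\mathbb E[G|W]=\tfrac18\mathbb I(W\ne\emptyset)-\operatorname{Pen}(W)+\tfrac12p_\tau(W).$$
Playing one blind action and then $w_\tau000\cdots$ earns at least $H/2+\gamma/8+\Delta/4$. Let $T_\tau$ count the episodes with $w_\tau\preceq W_k$, so that $\sum_\tau T_\tau\le K$. By (8) and $C_1\Delta\le1$,
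$$\mathbb E_\tau\mathcal R_K\ge\frac\Delta2\Big(\frac K2-\mathbb E_\tau T_\tau-\frac KN\Big).\tag{9}$$
Similarly, $\mathbb E_0\mathcal R_K\ge\mathbb E_0\sum_k\operatorname{Pen}(W_k)$. We may assume that this is at most $\sqrt{NK}$, since otherwise instance $0$ proves the theorem.

**Information.** Given $W\ne\emptyset$, the law of $G$ has mass at least $\frac14$ at each of $0$ and $\frac12$, in every instance. Passing from instance $0$ to instance $\tau$ moves mass $p_\tau(W)$ from the first atom to the second and changes nothing else. The conditional KL divergence is at most the $\chi^2$ divergence, which is at most $8p_\tau(W)^2$.

The chain rule, (8), and $\operatorname{Pen}^2\le\operatorname{Pen}$ now give
$$\frac1N\sum_\tau\mathrm{KL}(\mathbb P_0\|\mathbb P_\tau)\le24\Delta^2\Big(\frac KN+\frac K{N^2}+C_1^2\sqrt{NK}\Big)\le\frac{72\Delta^2K}N=\frac1{32}.$$
By Pinsker's and Jensen's inequalities, $\frac1N\sum_\tau\mathbb E_\tau T_\tau\le K(\frac1N+\frac18)$. Averaging (9) over $\tau$ and using $N\ge16$, some instance has expected regret at least
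$$\frac{\Delta K}8=\frac{\sqrt{NK}}{384}.$$
Together with (6), this proves the theorem. ∎
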